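\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent{\it Proof.}\ }{\ $\blacksquare$\par\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Sharp Worst-Case Analysis of the Variable Metric\\
Proximal Linearized ADMM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theory of the proximal linearized alternating direction method of
multipliers (PL-ADMM) lets the metric of the nonsmooth block change arbitrarily, as long as
its eigenvalues stay in an interval $[q,\kappa q]$. We determine the cost of this freedom
on convex problems in $\R^n$, for each $n\ge2$, as $\kappa\to\infty$. The worst ratio of the
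length of a trajectory to its diameter is $\Theta(\kappa^{2^{n-2}})$. The largest factor by
which the distance to a minimizer can grow is $\exp\Theta(\kappa^{2^{n-3}})$, and so is the
best constant in the $O(1/k)$ rate for the objective. The first two upper bounds also hold
for quasiconvex objectives. All three orders are attained by convex piecewise linear
functions.
\end{abstract}

\section{Introduction}
\subsection{History}
Variable metric splitting methods are usually analyzed in one of two ways. The first rests
on quasi-Fej\'er monotonicity. Combettes and V\~u \cite{CV13,CV14} assume that consecutive
metrics satisfy $Q^{k+1}\preceq(1+\eta_k)Q^k$ with $\sum_k\eta_k<\infty$, and control the
distance to a solution through $\prod_k(1+\eta_k)$. Lorenz, Marquardt and Naldi \cite{LMN}
and Suzuki and Ono \cite{SO} work under conditions of this kind.

The second rests on the Kurdyka--{\L}ojasiewicz (K{\L}) inequality \cite{ABS,FGP} and needs
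no relation between consecutive metrics. Bo\c t and Nguyen \cite{BN} applied it to a
nonconvex proximal ADMM, with a dual estimate of the type used by Gon\c calves, Melo and
Monteiro \cite{GMM}. Yashtini \cite{Y} treated PL-ADMM, whose metrics need only obey
uniform lower and upper bounds, and proved boundedness, finite length and convergence rates.
The upper bound on the metrics enters these estimates polynomially. However, the estimates
also involve the coercivity and the desingularizing function of the individual problem, and
a convex function need not have a desingularizing function \cite{BDLM}. In a similar way,
the $O(1/k)$ bound of Lee and Wright \cite{LW} for arbitrary bounded metrics involves the
size of the initial level set.

Length bounds that are independent of the objective go back to Manselli and Pucci
\cite{MP}. Daniilidis et al.\ \cite{DDDL} proved them for self-contracted curves, and B\"ohm
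and Daniilidis \cite{BD} for the forward-backward method; see also Gupta, Balakrishnan and
Ramdas \cite{GBR}. Stepanov and Teplitskaya \cite{ST} allowed an arbitrary fixed norm. The
results of \cite{DDD,DT} cover curves that violate self-contractedness by a small amount,
and \cite{DDD} also covers a wider class of planar curves.

We ask how the three estimates of \cite{Y} depend on the spread of the metrics when their
constants may not depend on the objective. To our knowledge, the order of growth has not
been determined for any of them, even for the variable metric proximal point method.

\subsection{Optimization problem and the PL-ADMM algorithm}
Let $A\in\R^{p\times n}$, $B\in\R^{p\times m}$ and $c\in\R^p$, with $n\ge2$. We consider
\begin{equation}\label{OP}
\min_{x\in\R^n,\;y\in\R^m}\ f(x)+g(x)+h(y)\quad{\rm s.t.}\quad Ax+By+c=0,
\end{equation}
where $g$ and $h$ are smooth. For $\alpha>0$ let
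\[
\mathcal L^\alpha(x,y,z)=f(x)+g(x)+h(y)+\langle z,Ax+By+c\rangle+\frac\alpha2\|Ax+By+c\|^2 .
\]
Given $\beta\in(0,2)$ and symmetric matrices $Q_1^k,Q_2^k$, one PL-ADMM iteration \cite{Y} is
\begin{equation}\label{Alg}
\begin{aligned}
p^k&=\nabla g(x^k)+A^*\big(z^k+\alpha(Ax^k+By^k+c)\big),\\
x^{k+1}&\in\arg\min_x\ f(x)+\langle p^k,x-x^k\rangle+\tfrac12\|x-x^k\|^2_{Q_1^k},\\
y^{k+1}&=\arg\min_y\ \langle\nabla h(y^k)+B^*z^k,y\rangle
 +\tfrac\alpha2\|Ax^{k+1}+By+c\|^2+\tfrac12\|y-y^k\|^2_{Q_2^k},\\
z^{k+1}&=z^k+\alpha\beta(Ax^{k+1}+By^{k+1}+c).
\end{aligned}
\end{equation}
When $B$ has full column rank and ${\rm Im}(A)\cup\{c\}\subseteq{\rm Im}(B)$, the constraint
reads $y=Y(x):=-(B^*B)^{-1}B^*(Ax+c)$. Problem (\ref{OP}) is then the minimization of
\[
F:=f+\Phi,\qquad \Phi(x):=g(x)+h(Y(x)).
\]
Convexity assumptions will concern $F$ only, so $f$, $g$ and $h$ may each be nonconvex.

\subsection{Main contribution}
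Suppose that $qI\preceq Q_1^k\preceq\kappa qI$ and that $x^*$ minimizes $F$. We fix the
dimension and the other parameters, subject to a sufficient decrease condition, and let
$\kappa$ grow. We show the following.
\begin{itemize}
\item For quasiconvex $F$, the trajectory has length at most
$C\kappa^{2^{n-2}}\diam\{x^k\}$ (Theorem \ref{upper}).
\item For quasiconvex $F$, we have $\|x^k-x^*\|\le\exp(C\kappa^{2^{n-3}})\|x^0-x^*\|$
(Theorem \ref{upper}).
\item For convex $F$, we have $F(x^k)-F(x^*)\le\exp(C\kappa^{2^{n-3}})\|x^0-x^*\|^2/k$
(Theorem \ref{rate}).
\item In every dimension $n\ge2$, each of these bounds is sharp up to the value of $C$
(Theorem \ref{lower}).
\end{itemize}
Thus the best constant in the $O(1/k)$ rate is $e^{\Theta(\sqrt\kappa)}$ in $\R^2$,
$e^{\Theta(\kappa)}$ in $\R^3$ and $e^{\Theta(\kappa^2)}$ in $\R^4$. The case $A=0$, $h=0$
gives the same results for the variable metric forward-backward method. For comparison,
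when that method has a constant metric and $f,g$ are convex, a linear change of variables
in \cite{BD,BT} bounds the three constants by $O(\sqrt\kappa)$, $\sqrt\kappa$ and
$O(\kappa)$.

The use of support functions of the convex hulls of the tails of a trajectory comes from
\cite{MP}. The exact exponents come from two further ingredients, a recursion on grids of
directions (Lemma \ref{grid}) and a matching family of polygons (Lemma \ref{spiral}).

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\dist$ and $\diam$ refer to it. We write
$\|v\|_Q^2=\langle v,Qv\rangle$ and $\Delta u^k=u^k-u^{k-1}$, and we let $\lambda$ be the
least eigenvalue of $B^*B$. The letter $C$ denotes positive constants that may change from
line to line. They depend only on $n$, $\|A\|$, $\|B\|$, $\lambda$, $\alpha$, $\beta$ and
the numbers $L_g,L_h,q,q_2^-,q_2,r$ of Section \ref{sec2}. They never depend on $\kappa$,
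on the starting point, or in any other way on $f,g,h$. Constants such as $C_n,c_n,C_d$
depend only on their subscript.

\subsection{Basic results on convex analysis}
If $\nabla\Psi$ is $L$-Lipschitz, the descent lemma states that
\begin{equation}\label{DL}
|\Psi(v)-\Psi(u)-\langle\nabla\Psi(u),v-u\rangle|\le\tfrac L2\|v-u\|^2 .
\end{equation}
A function is quasiconvex if its sublevel sets are convex. The support function of a
nonempty compact convex set $S$ is $H_S(w)=\max_{v\in S}\langle w,v\rangle$. If
$v\notin S$, rescaling the difference between $v$ and its projection onto $S$ gives a
vector $w$ with
\begin{equation}\label{sep}
\|w\|_\infty=1,\qquad \langle w,v\rangle-H_S(w)\ge\dist(v,S).
\end{equation}
For a nonempty compact set $W$ and a finite convex function $H$, put
\[
\phi_W[H](v)=\max_{w\in W}\{\langle w,v\rangle-H(w)\}.
\]
This function of $v$ is convex and Lipschitz, and every maximizer is a subgradient of it.
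Hence, for almost every $v$, the maximizer is unique and equals the gradient.

\subsection{Organization}
Section \ref{sec2} derives estimates for (\ref{Alg}) with explicit dependence on $\kappa$.
Section \ref{sec3} turns them into a problem on nested convex sets and solves it. The upper
bounds are in Section \ref{sec4}, the matching examples in Section \ref{sec5}, and final
comments in Section \ref{sec6}.

\section{Augmented Lagrangian based Estimates}\label{sec2}

\begin{assumption}\label{A}
The data and the starting point satisfy the following.\\
A1. $f$ is proper and lower semicontinuous, and $\nabla g$, $\nabla h$ are Lipschitz with
constants $L_g,L_h\ge0$;\\
A2. $\lambda>0$ and ${\rm Im}(A)\cup\{c\}\subseteq{\rm Im}(B)$;\\
A3. $F$ is quasiconvex and has a minimizer $x^*$;\\
A4. $x^0$ is arbitrary, $y^0=Y(x^0)$ and $B^*z^0=-\nabla h(y^0)$.
\end{assumption}
Set $L=L_g+\alpha\|A\|^2$ and $\nu=1-|1-\beta|$, so that $\nu\le\min\{1,\beta\}$. Following
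\cite{Y}, let
\[
\theta_0=\frac{2\beta(L_h+q_2)^2}{\alpha\lambda\nu^2},\qquad
\theta_1=\frac{2\beta q_2^2}{\alpha\lambda\nu^2},\qquad
\gamma_0=\frac{1-\nu}{\alpha\beta\lambda\nu},
\]
where $q_2$ is the bound in the next assumption.

\begin{assumption}\label{B}
{\bf (Sufficient decrease condition)} There are $\kappa\ge1$, $q>L$, $q_2\ge q_2^-\ge0$ and
$r>1$ such that, for all $k$,
\[
qI\preceq Q_1^k\preceq\kappa qI,\qquad q_2^-I\preceq Q_2^k\preceq q_2I,\qquad
q_2^-+\tfrac12(\alpha\lambda-L_h)>r(\theta_0+\theta_1).
\]
\end{assumption}

\begin{remark}\label{rem}
Assumption \ref{B} is the condition of \cite{Y}, except that the lower bounds are placed on
the least eigenvalues and the last inequality has a factor $\frac12$. It implies
$\alpha\lambda\ge2L_h$. Otherwise $\theta_0\ge(L_h+q_2)^2/L_h\ge L_h+q_2$, which contradicts
the last inequality. Therefore $\nabla\Phi$ is Lipschitz with constant
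$L_g+L_h\|A\|^2/\lambda\le L<q$. Since $f\ge F(x^*)-\Phi$, the $x$ subproblem is coercive
and has a solution.
\end{remark}

Both assumptions are in force in every statement about the iterates in Sections
\ref{sec2}--\ref{sec4}. Let $e^k=y^k-Y(x^k)$, so that $Be^k=Ax^k+By^k+c$. For $k\ge1$ define
\begin{align*}
\delta_k&=\big(\|\Delta x^k\|^2_{Q_1^{k-1}}+\|\Delta y^k\|^2+\|\Delta z^k\|^2\big)^{1/2},\\
\mathcal R_k&=\mathcal L^\alpha(x^k,y^k,z^k)+r\gamma_0\|B^*\Delta z^k\|^2
 +r\theta_0\|\Delta y^k\|^2 .
\end{align*}
The first lemma is essentially in \cite{Y}. We include the proof because we need the $x$
step measured in its own metric.

\begin{lemma}\label{decrease}
{\bf (Decrease of $\mathcal R_k$)} There is $\sigma\ge1/C$ such that
$\mathcal R_{k+1}+\sigma\delta_{k+1}^2\le\mathcal R_k$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Compare $x^{k+1}$ with $x^k$ in the $x$ subproblem and apply (\ref{DL}). This shows that the
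$x$ update lowers $\mathcal L^\alpha$ by at least
$\frac12(1-L/q)\|\Delta x^{k+1}\|^2_{Q_1^k}$. The other two updates read
\begin{equation}\label{opt}
w^{k+1}:=-\nabla h(y^k)-Q_2^k\Delta y^{k+1}=B^*(z^k+\alpha Be^{k+1}),\qquad
\Delta z^{k+1}=\alpha\beta Be^{k+1}.
\end{equation}
Hence the $y$ update lowers $\mathcal L^\alpha$ by
\[
h(y^k)-h(y^{k+1})+\langle\nabla h(y^k),\Delta y^{k+1}\rangle
+\|\Delta y^{k+1}\|^2_{Q_2^k}+\tfrac\alpha2\|B\Delta y^{k+1}\|^2,
\]
which is at least $(q_2^-+\frac12(\alpha\lambda-L_h))\|\Delta y^{k+1}\|^2$. The $z$ update
raises it by $\|\Delta z^{k+1}\|^2/(\alpha\beta)$.

By (\ref{opt}), $B^*\Delta z^{k+1}=\beta\Delta w^{k+1}+(1-\beta)B^*\Delta z^k$. Convexity of
$\|\cdot\|^2$ gives
\[
\|B^*\Delta z^{k+1}\|^2\le\frac{\beta^2}{\nu}\|\Delta w^{k+1}\|^2+(1-\nu)\|B^*\Delta z^k\|^2 .
\]
We have $\|\Delta w^{k+1}\|\le(L_h+q_2)\|\Delta y^k\|+q_2\|\Delta y^{k+1}\|$. Also
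$\|B^*\Delta z^{k+1}\|^2\ge\lambda\|\Delta z^{k+1}\|^2$, because
$\Delta z^{k+1}\in{\rm Im}(B)$. Therefore
\[
\frac{\|\Delta z^{k+1}\|^2}{\alpha\beta}\le\theta_0\|\Delta y^k\|^2+\theta_1\|\Delta y^{k+1}\|^2
+\gamma_0\big(\|B^*\Delta z^k\|^2-\|B^*\Delta z^{k+1}\|^2\big).
\]
Adding $r$ times this inequality to the three estimates above proves the lemma, with
$\sigma$ the least of $\frac12(1-L/q)$,
$q_2^-+\frac12(\alpha\lambda-L_h)-r(\theta_0+\theta_1)$ and $(r-1)/(\alpha\beta)$.
\end{proof}

\begin{lemma}\label{compare}
{\bf (Comparison with the objective)} For all $k\ge1$,
\[
\|e^k\|+\|\nabla h(y^k)+B^*z^k\|\le C\delta_k,\qquad
F(x^k)\le\mathcal R_k\le F(x^k)+C\delta_k^2 .
\]
\end{lemma}
\begin{proof}
Let $a^k=\nabla h(y^k)+w^k$, so that $\|a^k\|\le(L_h+q_2)\|\Delta y^k\|$. By (\ref{opt}),
\[
\nabla h(y^k)+B^*z^k=a^k+\alpha(\beta-1)B^*Be^k,\qquad \alpha\beta Be^k=\Delta z^k .
\]
This gives the first estimate. Expanding $h(Y(x^k))$ at $y^k$ by (\ref{DL}), we get
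\[
\big|\mathcal L^\alpha(x^k,y^k,z^k)-F(x^k)-\langle a^k,e^k\rangle
-\alpha(\beta-\tfrac12)\|Be^k\|^2\big|\le\tfrac{L_h}2\|e^k\|^2,
\]
and the upper bound on $\mathcal R_k$ follows. For the lower bound, observe that
\[
\gamma_0\|B^*\Delta z^k\|^2\ge\alpha|1-\beta|\,\|Be^k\|^2,\qquad
\theta_0\|\Delta y^k\|^2\ge\frac{2\|a^k\|^2}{\alpha\lambda}
\ge-\langle a^k,e^k\rangle-\frac{\alpha\lambda}8\|e^k\|^2 .
\]
Since $\beta-\frac12+|1-\beta|\ge\frac12$ and $L_h\le\alpha\lambda/2$, we obtain
$\mathcal R_k-F(x^k)\ge(\frac12-\frac18-\frac14)\alpha\lambda\|e^k\|^2\ge0$.
\end{proof}

\begin{lemma}\label{model}
{\bf (Lower model and first step)} For all $k\ge1$ and $x\in\R^n$,
\begin{equation}\label{minorant}
F(x)\ge F(x^k)-C\sqrt\kappa\,\delta_k\|x-x^k\|-C\kappa\|x-x^k\|^2 .
\end{equation}
Moreover, $\delta_1\le C\sqrt\kappa\|\Delta x^1\|$ and
$\|\Delta x^1\|\le C\sqrt\kappa\|x^0-x^*\|$.
\end{lemma}
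\begin{proof}
Let $E=(B^*B)^{-1}B^*A$. Then $A=BE$ and
\[
p^k-\nabla\Phi(x^k)=E^*\big(\nabla h(Y(x^k))+B^*z^k+\alpha B^*Be^k\big).
\]
This vector vanishes for $k=0$, and by Lemma \ref{compare} its norm is at most $C\delta_k$
for $k\ge1$. Also $\|p^k-p^{k-1}\|\le C\delta_k$. With $Q=Q_1^{k-1}$, the minimality of
$x^k$ gives
\[
f(x)\ge f(x^k)-\langle p^{k-1}+Q\Delta x^k,x-x^k\rangle-\tfrac12\|x-x^k\|_Q^2 .
\]
Add the lower bound (\ref{DL}) for $\Phi$ at $x^k$ and use
$\|Q\Delta x^k\|\le\sqrt{\kappa q}\,\delta_k$. This proves (\ref{minorant}).

By A4 and (\ref{opt}), we have $(\alpha B^*B+Q_2^0)\Delta y^1=-\alpha B^*A\Delta x^1$ and
$\Delta z^1=\alpha\beta(A\Delta x^1+B\Delta y^1)$. These identities bound $\delta_1$.
Finally, compare $x^1$ with $x^*$ in the first $x$ subproblem. Since $p^0=\nabla\Phi(x^0)$,
(\ref{DL}) yields
\[
F(x^1)+\frac{q-L}2\|\Delta x^1\|^2\le F(x^*)+\frac{\kappa q+L}2\|x^0-x^*\|^2 ,
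\]
and $F(x^1)\ge F(x^*)$ gives the last claim.
\end{proof}

\section{Oblique Sequences}\label{sec3}

\begin{definition}
Let $\mu\ge1$. A sequence $v_0,\dots,v_N$ in $\R^n$, with tail hulls
$K_i=\conv\{v_i,\dots,v_N\}$, is $\mu$-oblique if
\[
\|v_{i+1}-v_i\|\le\mu\dist(v_i,K_{i+1}),\qquad 0\le i<N.
\]
\end{definition}

The values $F(x^k)$ need not decrease. Nevertheless, a suitable subsequence of the iterates
is oblique.

\begin{lemma}\label{subsample}
{\bf (Oblique subsequence)} There is a list of indices $1\le k_0<k_1<\cdots$, which is
either infinite or ends with $\infty$, with the following properties. If it ends with
$\infty$, then $x^\infty=\lim x^k$ exists. The points $v_i=x^{k_i}$ satisfy
\begin{equation}\label{blocks}
\sum_{1\le k\le k_0}\delta_k\le C\delta_1,\qquad
\sum_{k_i<k\le k_{i+1}}\delta_k\le C\sqrt\kappa\,
\dist\big(v_i,\conv(\{v_j:j>i\}\cup\{x^*\})\big).
\end{equation}
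In particular, $(v_0,\dots,v_N)$ and $(v_0,\dots,v_N,x^*)$ are $C\sqrt\kappa$-oblique
whenever $v_N$ is defined.
\end{lemma}
\begin{proof}
Let $C'$ be the constant of Lemma \ref{compare}, let $J=\lceil8C'/\sigma\rceil$, and put
$E_k=\sum_{j=k+1}^{k+J}\delta_j^2$. Call $k\ge1$ good if $E_k\ge J\delta_k^2/4$. Let $k^+$
be the first good index not smaller than $k$, or $\infty$ if there is none.

If $k$ is not good, then $\sum_{j=k+1}^{k+J}\delta_j\le\sqrt{JE_k}\le J\delta_k/2$, and
$\delta_j\le\delta_k/2$ for some $j\in(k,k+J]$. Repeat the argument from this $j$ for as
long as $j<k^+$. The resulting geometric series gives
\begin{equation}\label{wait}
\sum_{k<j\le k^+}\delta_j\le J\delta_k .
\end{equation}
Set $k_0=1^+$ and $k_{i+1}=(k_i+J)^+$. Then (\ref{wait}) proves the first estimate in
(\ref{blocks}) and the assertion about $x^\infty$. It also gives
$\sum_{k_i<k\le k_{i+1}}\delta_k\le2J\sqrt{E_{k_i}}$.

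Let $k=k_i$ be finite. By Lemmas \ref{decrease} and \ref{compare}, the closed convex set
$\{F\le\mathcal R_{k+J}\}$ contains $x^*$ and all $v_j$ with $j>i$. Every $x$ in this set
satisfies
\[
F(x)\le F(x^k)+C'\delta_k^2-\sigma E_k\le F(x^k)-\tfrac\sigma2E_k .
\]
Put $t=\sqrt\kappa\|x-x^k\|$. Since $\delta_k\le2\sqrt{E_k}$, (\ref{minorant}) gives
$E_k\le C(\sqrt{E_k}\,t+t^2)$, and so $\sqrt{E_k}\le Ct$. This proves (\ref{blocks}). The
last claim follows from $\|\Delta x^k\|\le\delta_k/\sqrt q$.
\end{proof}

The next inequality is the source of both exponents. We state it for families that are only
approximately monotone, because Theorem \ref{radius} needs this.

\begin{definition}
A loop in $\R^s$ consists of points $v_i$ and finite convex functions $H_i^+\ge H_i^-$,
indexed cyclically by $i\in\mathbb Z/N\mathbb Z$. Let $\ell\ge0$ and
$\rho:[-1,1]^s\to[0,\infty)$. The loop is controlled by $(\ell,\rho)$ if
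\begin{itemize}
\item[(i)] $\sum_i\|v_{i+1}-v_i\|_1\le\ell$, and $\rho$ is $\ell$-Lipschitz for
$\|\cdot\|_\infty$;
\item[(ii)] $|H_i^--H_{i+1}^+|\le\tau_i\rho$ on $[-1,1]^s$, for some numbers $\tau_i\ge0$
with $\sum_i\tau_i\le1$.
\end{itemize}
The gain of the loop on a nonempty compact set $W\subseteq[-1,1]^s$ is
\[
G_W=\sum_i\big(\phi_W[H_i^-](v_i)-\phi_W[H_i^+](v_i)\big).
\]
Every term of this sum is nonnegative. A $d$-cube is a subset of $[-1,1]^s$ obtained by
fixing the values of $s-d$ coordinates.
\end{definition}

\begin{lemma}\label{grid}
{\bf (Grid recursion)} For every $d$-cube $W$ and every $\epsilon\in(0,1]$ there is a
finitely supported positive measure $\pi$ on $W$, of mass at most $C_d\,\epsilon^{1-2^d}$,
such that
\[
G_W\le\epsilon\ell+\int\rho\,d\pi
\]
for every $(\ell,\rho)$ and every loop controlled by $(\ell,\rho)$.
\end{lemma}
\begin{proof}
We argue by induction on $d$. If $W=\{w\}$, then
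$G_W=\sum_i(H_{i+1}^+(w)-H_i^-(w))\le\rho(w)$, and $\pi$ is the unit mass at $w$.

Let $d\ge1$, $J=\lceil12/\epsilon\rceil$ and $\eta=2/J\le\epsilon/6$. Divide $W$ into $J^d$
cells of side $\eta$. Let $V$ be the set of their vertices and $\Sigma$ the union of their
relative boundaries. Then $\Sigma$ is a union of $d(J+1)$ cubes $W'$ of dimension $d-1$.

We claim that, for every finite convex $H$, the function
$\psi[H]=\phi_W[H]-\phi_\Sigma[H]$ is $\eta$-Lipschitz for $\|\cdot\|_1$. Take a point $v$
at which both terms are differentiable. Let $w\in W$ and $w'\in\Sigma$ be the unique
maximizers, and let $w''$ be the first point of the segment from $w$ to $w'$ that lies in
$\Sigma$. Then $w$ and $w''$ lie in a common cell. The function
$\langle\cdot,v\rangle-H$ is concave, and its value at $w$ is at least its value at $w'$.
Hence its value at $w''$ is also at least its value at $w'$, and uniqueness gives $w''=w'$.
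Thus $\|\nabla\psi[H](v)\|_\infty=\|w-w'\|_\infty\le\eta$ almost everywhere, which proves
the claim.

Since $|\psi[H]-\psi[H']|\le2\max_W|H-H'|$, a cyclic shift of the index gives
\[
G_W-G_\Sigma=\sum_i\big(\psi[H_i^-](v_i)-\psi[H_{i+1}^+](v_{i+1})\big)
\le\eta\ell+2\max_W\rho\le3\eta\ell+2\sum_{w\in V}\rho(w).
\]
We have $\phi_\Sigma=\max_{W'}\phi_{W'}$, and all terms of all the gains $G_{W'}$ are
nonnegative. Hence $G_\Sigma\le\sum_{W'}G_{W'}$. Apply the induction hypothesis to each
$W'$ with
\[
\epsilon'=\frac{\epsilon}{2d(J+1)}\ge\frac{\epsilon^2}{28d}.
\]
Let $\pi$ be the sum of the resulting measures and of twice the counting measure on $V$.
The required inequality holds because $3\eta+d(J+1)\epsilon'\le\epsilon$. The mass of $\pi$
is at most
\[
2\Big(\frac{14}\epsilon\Big)^d+\frac{14d}\epsilon\,C_{d-1}
\Big(\frac{28d}{\epsilon^2}\Big)^{2^{d-1}-1}\le C_d\,\epsilon^{1-2^d},
\]
since $d\le2^d-1$.
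\end{proof}

\begin{lemma}\label{sets}
{\bf (Distance estimate)} For $d\ge0$ and $\epsilon\in(0,1]$ there is a finitely supported
positive measure $\pi$ on $[-1,1]^{d+1}$, of mass at most $C_d\,\epsilon^{1-2^d}$, with the
following property. Let $S_i^-\subseteq S_i^+$ be nonempty compact convex subsets of
$\R^{d+1}$, and let $v_i\in S_i^+$. If the loop $(v_i,H_{S_i^+},H_{S_i^-})$ is controlled by
$(\ell,\rho)$, then
\[
\sum_i\dist(v_i,S_i^-)\le\epsilon\ell+\int\rho\,d\pi .
\]
\end{lemma}
\begin{proof}
For every facet $W$ of $[-1,1]^{d+1}$ we have $\phi_W[H_{S_i^+}](v_i)\le0$. If
$v_i\notin S_i^-$, then by (\ref{sep}) some facet satisfies
$\phi_W[H_{S_i^-}](v_i)\ge\dist(v_i,S_i^-)$. The left side is therefore at most
$\sum_WG_W$. Apply Lemma \ref{grid} to each of the $2d+2$ facets with
$\epsilon/(2d+2)$.
\end{proof}

\begin{theorem}\label{length}
{\bf (Length of an oblique sequence)} If $v_0,\dots,v_N\in\R^n$ is $\mu$-oblique and has
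diameter $D$, then
\[
G:=\sum_{i<N}\dist(v_i,K_{i+1})\le C_n\,\mu^{2^{n-1}-1}D .
\]
\end{theorem}
\begin{proof}
Form a loop from $v_0,\dots,v_{N-1}$ with $S_i^+=K_i$ and $S_i^-=K_{i+1}$. The only nonzero
difference in (ii) is the one that closes the loop, and it is at most $\sqrt nD$. So the
loop is controlled by $\ell=2\sqrt n\,\mu G$ and $\rho\equiv\sqrt nD$. Lemma \ref{sets},
with $d=n-1$ and $\epsilon=1/(4\sqrt n\,\mu)$, gives $G\le G/2+C_n\mu^{2^{n-1}-1}D$.
\end{proof}

To bound the diameter itself, we project centrally from the last point. This removes one
dimension and halves the exponent.

\begin{theorem}\label{radius}
{\bf (Radius of an oblique sequence)} If $n\ge2$ and $v_0,\dots,v_N\in\R^n$ is
$\mu$-oblique, then
\[
\max_i\|v_i-v_N\|\le\exp\big(C_n\,\mu^{2^{n-2}}\big)\|v_0-v_N\| .
\]
\end{theorem}
\begin{proof}
Translate so that $v_N=0$. Then $0\in K_i$ and $\|v_{i+1}-v_i\|\le\mu\|v_i\|$. In
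particular, the sequence stays at $0$ once it arrives there. We may therefore assume that
$v_0\ne0$ and rescale so that $\|v_0\|_\infty=1$.

{\it Step 1: scales.} Let $i^*$ maximize $\|v_i\|_\infty$, and let $\Lambda$ be the number
of integers $j\ge0$ with $16^j<\|v_{i^*}\|_\infty$. It suffices to prove
$\Lambda\le C_n\mu^{2^{n-2}}$. For $0\le j<\Lambda$, let $a(j)$ be the last index
$a\le i^*$ with $\|v_a\|_\infty\le16^j$. The function $a(\cdot)$ is nondecreasing. For each
of its values $a$, let $j_a$ be the first $j$ with $a(j)=a$, let $s_a$ be the number of such
$j$, and let $R_a=\|v_a\|_\infty>0$.

Then $\sum_as_a=\Lambda$ and $R_a\le16^{j_a}$. If $j_a\ge1$, we also have
$R_a>16^{j_a-1}$. Since $\|v_{a+1}\|_\infty>16^{j_a+s_a-1}\ge s_aR_a$,
\begin{equation}\label{mult}
(s_a-1)R_a\le\|v_{a+1}-v_a\|\le\mu\sqrt n\,R_a .
\end{equation}
Sort the values $a$ into $4n$ classes, according to the parity of $j_a$ and to the position
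and sign of a coordinate of $v_a$ of modulus $R_a$. We bound $\sum s_a$ over one class.
After a signed permutation of coordinates, the last coordinate of $v_a$ equals $R_a$
throughout the class. If $a<a'$ belong to the class, then $R_{a'}>16R_a$. By (\ref{mult}),
the last member contributes at most $1+\mu\sqrt n$.

{\it Step 2: a piece of the sequence at each scale.} Let $a$ be any other member, let $a'$
be its successor in the class, and write $R=R_a$. Let $b>a$ be the first index with
$\sum_{a\le i<b}\|v_{i+1}-v_i\|>R/2$. It exists because $v_N=0$. By (\ref{mult}),
\begin{equation}\label{piece}
\sum_{a\le i<b}\|v_{i+1}-v_i\|\ge\max\{\tfrac12,s_a-1\}R\ge\tfrac12s_aR .
\end{equation}
The polygon $v_a,\dots,v_{b-1}$ has length at most $R/2$. Hence $b\le a'$, and for
$a\le i<b$ we can write
\[
v_i=t_i(\xi_i,1),\qquad t_i\in[R/2,3R/2],\qquad \xi_i\in[-3,3]^{n-1}.
\]
The closed polygon through $\xi_a,\dots,\xi_{b-1}$ has length at most $C_n$.

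{\it Step 3: sections.} For $t>0$ define the compact convex sets
\[
S_i(t)=\{\xi\in[-3,3]^{n-1}:\ t(\xi,1)\in K_i\}.
\]
They decrease in $i$. They also decrease in $t$, because $0\in K_i$. For $i\le b$ and
$t\le4R$ they are nonempty, because $v_{a'}\in K_b$ and $R_{a'}>4R$. Let $H_{i,t}$ be their
support functions, and put $\rho_a=H_{a,R/4}-H_{b,4R}\ge0$. We have
$S_{a'}(R_{a'}/4)\subseteq S_b(4R)$, so telescoping over the class, without its last member,
gives
\begin{equation}\label{tele}
\sum_a\rho_a(w)\le6n,\qquad w\in[-1,1]^{n-1}.
\end{equation}

Fix $w$ and $a\le i\le b$. The function
\[
tH_{i,t}(w)=\max\{\langle w,v'\rangle:\ (v',t)\in K_i,\ \|v'\|_\infty\le3t\}
\]
is concave in $t$. Thus $\chi(t)=t(H_{i,t}(w)-H_{b,4R}(w))$ is concave on $[R/4,4R]$, and
$0\le\chi(t)\le t\rho_a(w)\le4R\rho_a(w)$ there. Its slopes on $[R/2,3R/2]$ therefore have
modulus at most $16\rho_a(w)$. Differentiating $\chi(t)/t$ almost everywhere, we obtain
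\begin{equation}\label{Lipt}
|H_{i,t}(w)-H_{i,t'}(w)|\le34\,\rho_a(w)\,\frac{|t-t'|}{R},\qquad t,t'\in[R/2,3R/2].
\end{equation}

{\it Step 4: summation.} Form a loop in $\R^{n-1}$ from the points $\xi_i$, $a\le i<b$,
with $S_i^+=S_i(t_i)$ and $S_i^-=S_{i+1}(t_i)$. The total variation of
$t_a,\dots,t_{b-1}$ is at most $R/2$, and the difference that closes the loop is at most
$\rho_a$. By (\ref{Lipt}), the loop is controlled by $(\ell_n,18\rho_a)$ for a constant
$\ell_n\ge1$ that depends only on $n$. On the other hand, by obliqueness and (\ref{piece}),
\[
\sum_{a\le i<b}\dist(\xi_i,S_i^-)\ge\sum_{a\le i<b}\frac{\dist(v_i,K_{i+1})}{t_i}
\ge\frac{s_a}{3\mu}.
\]
Apply Lemma \ref{sets} with $d=n-2$ and $\epsilon=1/(6\mu\ell_n)$. Since $s_a\ge1$, we get
$s_a/(6\mu)\le18\int\rho_a\,d\pi$. The measure $\pi$ is the same for all $a$, and its mass
is at most $C_n\mu^{2^{n-2}-1}$. By (\ref{tele}), $\sum_as_a\le C_n\mu^{2^{n-2}}$. Adding
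the last member and summing over the classes completes the proof.
\end{proof}

\section{Length, Boundedness and Convergence Rate}\label{sec4}

\begin{theorem}\label{upper}
{\bf (Length and boundedness)} Under Assumptions \ref{A} and \ref{B}, the length
$\mathcal T=\sum_{k\ge1}(\|\Delta x^k\|+\|\Delta y^k\|+\|\Delta z^k\|)$ of the PL-ADMM
sequence satisfies
\begin{itemize}
\item[(a)] $\mathcal T\le C\kappa^{2^{n-2}}\diam\{x^k:k\ge0\}$;
\item[(b)] $\mathcal T+\sup_k\|x^k-x^*\|\le\exp\big(C\kappa^{2^{n-3}}\big)\|x^0-x^*\|$.
\end{itemize}
Both bounds remain true with $\sum_k\delta_k$ in place of $\mathcal T$.
\end{theorem}
\begin{proof}
Since $\mathcal T\le C\sum_k\delta_k$ and $\|x^k-x^*\|\le\|x^0-x^*\|+\mathcal T$, it
suffices to bound $\sum_k\delta_k$. Take $v_0,\dots,v_N$ from Lemma \ref{subsample}, and let
$D_N$ be their diameter. By (\ref{blocks}) and Theorem \ref{length} with
$\mu=C\sqrt\kappa$,
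\begin{equation}\label{sumdelta}
\sum_{k\le k_N}\delta_k\le C\delta_1+C\kappa^{2^{n-2}}D_N .
\end{equation}
Recall that $\sup_Nk_N=\infty$.

Part (a). Both $D_N$ and $\|\Delta x^1\|$ are at most $\diam\{x^k\}$, and
$\delta_1\le C\sqrt\kappa\|\Delta x^1\|$ by Lemma \ref{model}. Insert these bounds into
(\ref{sumdelta}).

Part (b). By Lemma \ref{model} and (\ref{blocks}), both $\delta_1$ and $\|v_0-x^*\|$ are at
most $C\kappa\|x^0-x^*\|$. Theorem \ref{radius}, applied to $(v_0,\dots,v_N,x^*)$, gives
$D_N\le2\exp(C\kappa^{2^{n-3}})\|v_0-x^*\|$. Insert this into (\ref{sumdelta}) and absorb
the powers of $\kappa$ into the exponential.
\end{proof}

\begin{theorem}\label{rate}
{\bf (Convergence rate of the objective)} Suppose that Assumptions \ref{A} and \ref{B} hold
and that $F$ is convex. Then
\[
F(x^k)-F(x^*)\le\exp\big(C\kappa^{2^{n-3}}\big)\frac{\|x^0-x^*\|^2}{k},\qquad k\ge1 .
\]
\end{theorem}
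\begin{proof}
Apply (\ref{minorant}) at $x=x^k+t(x^*-x^k)$, use convexity, divide by $t$ and let
$t\downarrow0$. This gives $F(x^k)-F(x^*)\le C\sqrt\kappa\,\delta_k\|x^k-x^*\|$. By Lemma
\ref{compare}, the error $\mathcal E_k=\mathcal R_k-F(x^*)$ satisfies
\[
0\le F(x^k)-F(x^*)\le\mathcal E_k\le C\delta_k\big(\sqrt\kappa\|x^k-x^*\|+\delta_k\big).
\]
Theorem \ref{upper}(b) yields
$\sum_j\mathcal E_j\le\exp(C\kappa^{2^{n-3}})\|x^0-x^*\|^2$. The errors are nonincreasing
by Lemma \ref{decrease}, so $k\mathcal E_k\le\sum_j\mathcal E_j$.
\end{proof}

\section{Sharpness of the Bounds}\label{sec5}

We first give conditions under which a polygon is a PL-ADMM trajectory. Building a convex
function from prescribed level sets by rapidly decreasing slopes is a known device
\cite{BDLM}. See \cite{DL} for the realization of self-contracted curves as gradient curves.

\begin{lemma}\label{realize}
{\bf (Realization of a polygon)} Let $A,B,c$ satisfy A2, and let $\alpha>0$,
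$\beta\in(0,2)$ and $q>\alpha\|A\|^2$. Suppose that $v_0,\dots,v_N$ and
$u_0,\dots,u_{N-1}$ in $\R^n$ satisfy
\begin{equation}\label{poly}
\langle u_i,v_i-v_{i+1}\rangle\ge\frac{\|u_i\|\,\|v_i-v_{i+1}\|}{\mu}>0,\qquad
\langle u_i,v_j-v_{i+1}\rangle<0\quad(j\ge i+2).
\end{equation}
Take $g=h=0$ and $Q_2^k=0$. Then there are a convex piecewise linear $f$, with unique
minimizer $v_N$ and $f(v_N)=0$, and a run of (\ref{Alg}) that satisfies Assumptions \ref{A}
and \ref{B} with $\kappa=4\mu^2$, such that the following hold.
\begin{itemize}
\item[(a)] The points $x^k$ start at $v_0$, move along the polygon, and visit all its
vertices.
\item[(b)] For some $k$ we have $kf(x^k)\ge\frac q4\|v_{N-1}-v_N\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Start from $x^0=v_0$, $y^0=Y(v_0)$ and $z^0=0$. By (\ref{opt}), $e^k=0$ and $z^k=0$ for all
$k$. Hence $p^k=0$, and for convex $f$ the point $x^{k+1}$ is characterized by
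$Q_1^k(x^k-x^{k+1})\in\partial f(x^{k+1})$.

Normalize $\|u_i\|=1$, let $\hat v_i$ be the unit vector along $v_i-v_{i+1}$, and set
\[
P_i=2\mu^2q\,(I+u_iu_i^*-\hat v_i\hat v_i^*).
\]
The matrix in parentheses has extreme eigenvalues
$1\pm(1-\langle u_i,\hat v_i\rangle^2)^{1/2}$, which lie in $[1/(2\mu^2),2]$. So
$qI\preceq P_i\preceq4\mu^2qI$. Moreover, $P_i\hat v_i$ is a positive multiple of $u_i$.
For an even positive integer $J$, define $f_N=0$ and, for $i=N-1,\dots,0$,
\[
s_i=J^{-i-1}P_i(v_i-v_{i+1}),\qquad
\varphi_i(x)=f_{i+1}+\langle s_i,x-v_{i+1}\rangle,\qquad f_i=\varphi_i(v_i).
\]
As $J\to\infty$, the number $J^{i+1}f_i$ has a positive limit for each $i<N$. For $j<i$ we
have $\varphi_i(v_j)=O(J^{-i-1})=o(f_j)$. For $j\ge i+2$, the number $J^{i+1}\varphi_i(v_j)$
has a negative limit by (\ref{poly}). We can thus fix $J$ so that $\varphi_i(v_j)\le f_j$
for all $i,j$, with equality for $j\in\{i,i+1\}$. Choose $\epsilon>0$ with
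$\epsilon\|v_j-v_N\|_1\le f_j$ for all $j$, and let
\[
f(x)=\max\{\epsilon\|x-v_N\|_1,\ \varphi_0(x),\dots,\varphi_{N-1}(x)\}.
\]
Then $f(v_j)=f_j$, and $v_N$ is the unique minimizer. By convexity $f=\varphi_i$ on
$[v_i,v_{i+1}]$, so $s_i$ is a subgradient of $f$ at every point of this segment.

Use $Q_1^k=P_i$ for $J^{i+1}$ consecutive iterations, for $i=0,\dots,N-1$ in turn, and
$Q_1^k=qI$ afterwards. The iterates cross $[v_i,v_{i+1}]$ in $J^{i+1}$ equal steps, which
proves (a). At the midpoint of the last segment, $k\ge J^N/2$ and
$f(x^k)=f_{N-1}/2\ge qJ^{-N}\|v_{N-1}-v_N\|^2/2$. This proves (b).
\end{proof}

Read backwards, the next polygon sweeps a slowly rising paraboloid with one oscillation per
coordinate. Each half-period is $M$ times the square of the previous one. This mirrors the
passage from $\epsilon$ to $\epsilon^2$ in Lemma \ref{grid}.

\begin{lemma}\label{spiral}
{\bf (Extremal polygons)} Let $d\ge0$ and let $M\ge2^{d+3}$ be an integer. There are
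$N\ge2$, $D\ge M$ and vectors $\xi_0,\dots,\xi_N$, $u_0,\dots,u_{N-1}$ in $\R^{d+1}$ such
that
\begin{itemize}
\item[(i)] $\langle u_i,\xi_i-\xi_{i+1}\rangle\ge\frac12$, and
$\langle u_i,\xi_j-\xi_{i+1}\rangle<0$ for $j\ge i+2$;
\item[(ii)] $\|u_i\|\le C_d$ and $\|\xi_i-\xi_{i+1}\|\le C_dM$, and
$\|\xi_i-\xi_{i+1}\|\ge M$ if $d\ge1$;
\item[(iii)] $\|\xi_i\|\le D$ and $N\ge DM^{2^d-1}/C_d$.
\end{itemize}
\end{lemma}
\begin{proof}
For $d=0$ take $N=D=M$, $\xi_i=M-i$ and $u_i=1$. Let $d\ge1$. Put $T_l=M^{2^l-1}$, so that
$T_0=1$ and $T_l=MT_{l-1}^2$. Let $\omega_1=1$ and $\omega_l=4^d$ for $2\le l\le d$. The
lower bound on $M$ implies
\begin{equation}\label{small}
\sum_{l=1}^d\frac{2^{l+1}}M\le\frac12,\qquad 1\le\sum_{l=1}^d\frac{\omega_l}{T_{l-1}^2}\le2 .
\end{equation}
Write $\{\cdot\}$ for the fractional part. For $t\ge0$ and $1\le l\le d$ define
\[
b_l(t)=\frac{\dist(t,2T_l\mathbb Z)}{T_{l-1}}\in[0,MT_{l-1}],\qquad
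\zeta(t)=2^{d+1}\Big\lfloor\frac t{T_d}\Big\rfloor
-\sum_{l=1}^{d-1}2^{l+1}\Big\{\frac t{T_l}\Big\}.
\]
Between consecutive multiples of $T_l$, the function $b_l$ is affine with slope
$\pm1/T_{l-1}$. For integers $t\ge0$ let
\[
X(t)=\Big(\big(2\omega_lMT_{l-1}b_l(t)\big)_{l=1}^d,\ \zeta(t)-\sum_l\omega_lb_l(t)^2\Big),
\qquad
U(t)=\Big(\Big(\frac{b_l(t+1)}{MT_{l-1}}\Big)_{l=1}^d,\ 1\Big).
\]
Take $N=MT_d^2$, $\xi_i=X(N-i)$ and $u_i=U(N-i-1)$.

We have $\|U(t)\|\le\sqrt{d+1}$. In one step, coordinate $l\le d$ of $X$ changes by exactly
$2\omega_lM$, and the last coordinate changes by at most $C_dM$. This proves (ii). Since
$(MT_{d-1})^2=MT_d=N/T_d$, we have $\|X(t)\|\le D:=C_dMT_d$ for $t\le N$. This proves (iii).

For (i), completing squares gives
\[
\langle U(t),X(s)\rangle=\zeta(s)-\sum_l\omega_l\big(b_l(t+1)-b_l(s)\big)^2
+\sum_l\omega_lb_l(t+1)^2 .
\]
By (\ref{small}),
\[
\langle U(t),X(t+1)-X(t)\rangle=\zeta(t+1)-\zeta(t)+\sum_l\omega_lT_{l-1}^{-2}\ge\tfrac12 .
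\]
It remains to show, for integers $0\le s<t$, that
\[
\Gamma:=\langle U(t),X(t)-X(s)\rangle
=\zeta(t)-\zeta(s)+\sum_l\omega_l\Big[\big(b_l(t+1)-b_l(s)\big)^2-T_{l-1}^{-2}\Big]>0 .
\]
Let $j\in\{0,\dots,d\}$ be the largest index with
$\lfloor s/T_j\rfloor\ne\lfloor t/T_j\rfloor$, and let $\vartheta=(t-s)/T_j$. For $l>j$ the
function $b_l$ is affine on $[s,t+1]$, so the $l$th bracket is at least
$(t-s)^2/T_{l-1}^2$. For the same $l$ we have
$\{t/T_l\}-\{s/T_l\}=(t-s)/T_l\le\vartheta/M$. By (\ref{small}), the terms of the sum with
$l\le j$ add up to at least $-2$.

{\it Case 1: $j=0$.} Here $\vartheta\ge1$, and $\Gamma\ge\vartheta^2-\vartheta/2>0$.

{\it Case 2: $1\le j<d$.} Here $\{t/T_j\}-\{s/T_j\}\le\vartheta-1$, so
\[
\zeta(t)-\zeta(s)\ge2^{j+1}(1-\vartheta)-\sum_{l=1}^{j-1}2^{l+1}-\frac\vartheta2
\ge4-(2^d+1)\vartheta .
\]
The term $l=j+1$ contributes at least $4^d\vartheta^2$. Hence
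$\Gamma\ge2-(2^d+1)\vartheta+4^d\vartheta^2$, and this quadratic has negative discriminant.

{\it Case 3: $j=d$.} Here $\zeta(t)-\zeta(s)\ge2^{d+1}-\sum_{l=1}^{d-1}2^{l+1}=4$, and
$\Gamma\ge2$.
\end{proof}

\begin{theorem}\label{lower}
{\bf (Sharpness)} For every $n\ge2$ there are $c_n,\kappa_n>0$ with the following property.
Let $A,B,c$ satisfy A2, and let $\alpha>0$, $\beta\in(0,2)$, $q>\alpha\|A\|^2$ and
$\kappa\ge\kappa_n$. Each of (a) and (b) holds for some run of (\ref{Alg}) that satisfies
Assumptions \ref{A} and \ref{B}, in which $g=h=0$, $Q_2^k=0$, and $f$ is convex and
piecewise linear with a unique minimizer $x^*\ne x^0$.
\begin{itemize}
\item[(a)] $\sum_k\|\Delta x^k\|\ge c_n\kappa^{2^{n-2}}\diam\{x^k:k\ge0\}$.
\item[(b)] $\sup_k\|x^k-x^*\|\ge\exp\big(c_n\kappa^{2^{n-3}}\big)\|x^0-x^*\|$, and
\[
\sup_k\,k\big(F(x^k)-F(x^*)\big)\ge q\exp\big(c_n\kappa^{2^{n-3}}\big)\|x^0-x^*\|^2 .
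\]
\end{itemize}
\end{theorem}
\begin{proof}
In both parts we construct a polygon that satisfies (\ref{poly}) with $\mu=C_nM$. We then
take $M=\lfloor\sqrt\kappa/(2C_n)\rfloor$, so that $4\mu^2\le\kappa$, and apply Lemma
\ref{realize}.

Part (a). Use Lemma \ref{spiral} with $d=n-1$, and let $v_i=\xi_i$. Properties (i) and (ii)
give (\ref{poly}). The polygon has diameter at most $2D$ and length at least
$MN\ge DM^{2^{n-1}}/C_n$.

Part (b). Use Lemma \ref{spiral} with $d=n-2$. Let $t_i=e^{Mi/D}$ for $i<N$, let $t_N=1$,
and define
\[
v_i=t_i\Big(\frac{\xi_i}D,\,1\Big),\qquad
\tilde u_i=\Big(u_i,\,-\frac{\langle u_i,\xi_{i+1}\rangle}D\Big)\quad(i\le N-2),\qquad
\tilde u_{N-1}=v_{N-1}-v_N .
\]
For $i\le N-2$ and every $j$,
\[
\langle\tilde u_i,v_j-v_{i+1}\rangle=\frac{t_j}D\langle u_i,\xi_j-\xi_{i+1}\rangle .
\]
This number is negative for $j\ge i+2$, and at least $t_i/(2D)$ for $j=i$. For the same $i$
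we have $\|\tilde u_i\|\le C_n$ and, since $M\le D$,
\[
\|v_{i+1}-v_i\|\le\sqrt2\,(t_{i+1}-t_i)+\frac{t_i}D\|\xi_{i+1}-\xi_i\|\le C_n\frac{Mt_i}D .
\]
Thus (\ref{poly}) holds for $i\le N-2$, and it is immediate for $i=N-1$. Finally,
$\|v_0-v_N\|\le2$, whereas (iii) gives
\[
\|v_{N-1}-v_N\|\ge t_{N-1}-1\ge\exp\big(M^{2^{n-2}}/C_n-1\big)-1 .
\]
For large $\kappa$, the two parts of Lemma \ref{realize} give the two inequalities in (b).
\end{proof}

\begin{remark}
The objectives in Theorem \ref{lower} are semi-algebraic, and the metrics change only
finitely many times. So neither the K{\L} property nor the summability condition of
\cite{CV13} improves the worst case, unless its constants are prescribed.
\end{remark}

\section{Concluding Remarks}\label{sec6}
We determined how the worst-case behavior of PL-ADMM on convex problems depends on the
spread $\kappa$ of its metrics. In dimension $n\ge2$, the ratio of length to diameter has
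order $\kappa^{2^{n-2}}$. The logarithm of the growth of the distance to a minimizer, and
the logarithm of the best constant in the $O(1/k)$ rate, both have order
$\kappa^{2^{n-3}}$. Eigenvalue safeguards therefore give guarantees that are uniform over
all convex objectives, but already in the plane the rate constant is not polynomial in
$\kappa$.

These results concern a fixed dimension and large $\kappa$. We have not optimized the
dependence of the constants on $n$, and we do not determine the worst case for fixed
$\kappa$ as $n\to\infty$. The metrics in the examples are chosen adversarially, and we do
not know whether a standard quasi-Newton rule can produce comparable growth.

\end{document}
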